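# Sharp Control Authority Requirements for Dynamic Average Consensus over Weight-Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the actuator limits must be for the dynamic average consensus algorithm of Kia, Cortés and Martínez to keep its tracking guarantee. The network is a fixed, strongly connected and weight-balanced digraph with $N$ agents and Laplacian $L$. The input rate of agent $i$ is at most $\mu$, and the disagreement among the input rates is at most $\gamma$ in Euclidean norm. We show that the guarantee holds for all such inputs and all constant local gains if the limit exceeds $\mu+\gamma\Lambda^i$, and fails for some input and gain if the limit is smaller. Here, $\Lambda^i$ is the Euclidean length of the curve traced by row $i$ of $e^{-tL}$. Our main result is that $\Lambda^i\le128\sqrt N$ for every such digraph, whatever its edge weights, and that the directed ring attains this order. Over connected undirected graphs, the worst case is $\ln N+O(1)$. In particular, the graph-independent condition proposed in the preprint that introduced the algorithm is not sufficient. An explicit example illustrates the failure.

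## 1. Introduction

This paper studies the control authority needed for dynamic average consensus. In this problem each agent measures a time-varying input and tracks the network average by communicating with its neighbors. When the tracking variable is a physical quantity, its rate of change is limited by an actuator. One would like to size that actuator from bounds on the inputs and the number of agents, without knowing the topology or the edge weights. We ask whether this is possible, and how the required size depends on the number of agents and on whether the links are bidirectional.

#### Literature review.

Linear dynamic consensus algorithms were introduced in [1, 2] and are surveyed in [3]. Saturation in static consensus is studied, for instance, in [4]. Kia, Cortés and Martínez [5] treat saturation in the dynamic problem by cascading an unconstrained *information phase* with a saturated *motion phase*. Their Lemma 5.2 asserts that tracking is preserved whenever the limit exceeds $\mu+\gamma$, for every strongly connected and weight-balanced digraph. (We quote [5] from its arXiv version.)

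The peak gain of a linear system is the integral of the norm of its impulse response [6]. Here that integral is the length of a consensus trajectory. Bounding it is a finite-dimensional instance of maximal regularity in the supremum norm, which by Baillon's theorem fails for all unbounded generators on Hilbert spaces, see [7].

The closest quantitative results that we know are the following.

- Gupta, Balakrishnan and Ramdas [8] prove the sharp order $\min\{\sqrt N,\sqrt{\log\kappa}\}$ for the length of gradient flows of convex quadratics with condition number $\kappa$. This gives $O(\sqrt N)$ for undirected graphs, but does not apply to digraphs.
- For symmetric Markov chains, Shkolnikov [9] shows that the distribution moves by a fixed amount on only $O(\log N)$ time scales. Smaller movements can accumulate, so this does not bound the length.
- Chazelle's $s$-energy [10] bounds the total motion of averaging systems in terms of a lower bound on the weights.
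- The ordering argument of Hendrickx and Tsitsiklis [11] yields a weight-independent bound of order $N$ for weight-balanced digraphs, see Remark 5.1.

#### Statement of contributions.

All our results concern fixed, strongly connected and weight-balanced digraphs, with the disagreement of the input rates measured in Euclidean norm.

We begin by showing that $\mu+\gamma\Lambda^i$ is the saturation threshold of the algorithm in [5]. Above it, saturation has no asymptotic effect. Below it, a periodic input causes an error that grows without bound as the local gain decreases. This disproves [5, Lemma 5.2] and gives its correct form.

Our main step is to show that the worst-case value of $\Lambda^i$ has order $\sqrt N$. The proof rests on an inequality that controls the asymmetry of a Laplacian by the overlap of the two vectors on which it acts. Cycle decompositions are a standard way of controlling this asymmetry when the cycles are short [12]. Our inequality needs no bound on their length. We combine it with Hopf's maximal inequality [13].

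Our final step is to find the worst case over undirected graphs up to an additive constant. It is $\ln N+O(1)$.

#### Organization.

Section 2 introduces notation, and Section 3 states the problems. Section 4 derives the threshold. Sections 5 and 6 treat weight-balanced digraphs and undirected graphs. Section 7 presents examples, and Section 8 gathers our conclusions. Two supporting results are proved in the appendix.

## 2. Preliminaries

### 2.1 Notational conventions

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $e_j$ for the $j$th coordinate vector, $\mathbf 1$ for the vector of ones, and $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$. Powers, positive parts and inequalities of vectors are taken entrywise. A *probability vector* is a nonnegative vector whose entries sum to one. We let $\operatorname{sat}_{\bar c}(y)=\operatorname{sign}(y)\min\{|y|,\bar c\}$ and $\iota=\sqrt{-1}$. Superscripts label the variables of an agent.

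### 2.2 Graph theory

Let $\mathcal G$ be a digraph on $N\ge2$ nodes with weights $a_{jk}\ge0$ and $a_{jj}=0$. Its Laplacian is given by $(Lg)_j=\sum_ka_{jk}(g_j-g_k)$. The digraph is *weight-balanced* if $\mathbf 1^\top L=0$, and *undirected* if $L=L^\top$. The *directed ring* has unit weights on the edges $(j,j+1)$, modulo $N$.

Unless stated otherwise, $\mathcal G$ is strongly connected and weight-balanced. Then $e^{-tL}$ is doubly stochastic, has positive entries for $t>0$, and converges exponentially to $\frac1N\mathbf 1\mathbf 1^\top$. We denote by $\hat\lambda_2$ the smallest positive eigenvalue of $(L+L^\top)/2$. We also define
$$
\mathcal D(f)=\sum_{j,k}a_{jk}(f_j-f_k)^2=2f^\top Lf,\qquad
\mathcal C(f,g)=\sum_{j,k}a_{jk}|f_j-f_k|\,|g_j-g_k|,
$$
so that $\mathcal C(f,g)\le\sqrt{\mathcal D(f)\mathcal D(g)}$.

**Definition 1 (Flow length).** For a fixed agent $i$, let
$$
p(t)=e^{-tL^\top}e_i,\qquad \Lambda^i=\int_0^\infty\|\dot p(t)\|\,dt. \tag{1}
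$$

The curve $p$ joins $e_i$ to $\mathbf 1/N$ through probability vectors. Its length $\Lambda^i$ is finite and does not change when all weights are multiplied by a common factor.

## 3. Problem statement

The inputs $u=(u^1,\dots,u^N)$ are continuous and piecewise continuously differentiable, with average $\bar u$. For $\alpha,\beta>0$, the information phase of [5] is
$$
\dot z=\dot u-\alpha(z-u)-\beta Lz-v,\qquad \dot v=\alpha\beta Lz,\qquad \mathbf 1^\top v(0)=0. \tag{2}
$$
The motion phase of agent $i$, with actuator limit $\bar c>0$ and constant gain $\theta>0$, is
$$
\dot x^i=\operatorname{sat}_{\bar c}\big(\dot z^i-\theta(x^i-z^i)\big). \tag{3}
$$
It does not feed back into (2), so each agent can be considered separately.

For $\mu,\gamma>0$, let $\mathcal U^i(\mu,\gamma)$ be the set of inputs with $|\dot u^i|\le\mu$ and $\|\Pi\dot u\|\le\gamma$ almost everywhere. For these inputs, [5, Corollary 4.1] gives
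$$
\limsup_{t\to\infty}|z^i-\bar u|\le\frac{\gamma}{\beta\hat\lambda_2}. \tag{4}
$$
We say that agent $i$ *retains the tracking bound* if (4) holds with $x^i$ in place of $z^i$, for every input in $\mathcal U^i(\mu,\gamma)$, every $\theta>0$ and every initial condition allowed in (2).

**Problem 1 (Saturation threshold).** Given $\mathcal G$, find the infimum of the limits $\bar c$ for which agent $i$ retains the tracking bound. □

**Problem 2 (Worst-case control authority).** Determine how large this infimum can be among all weight-balanced digraphs, and among all undirected graphs, with $N$ nodes. □

## 4. The saturation threshold

In this section, we solve Problem 1. We start by expressing the rate of the information phase in terms of $p$.

**Lemma 4.1 (Rate of the information phase).** *Every solution of (2) satisfies*
$$
\dot z^i(t)=\dot u^i(t)+\beta\int_0^t\dot p(\beta s)^\top\Pi\dot u(t-s)\,ds+o(1),\qquad t\to\infty. \tag{5}
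$$

*Proof.* Let $\xi=\alpha(z-u)+v$. Then $\dot z=\dot u-\beta Lz-\xi$ and $\dot\xi=-\alpha\xi$. Variation of constants and the identity $\dot p(t)^\top=-e_i^\top Le^{-tL}$ give
$$
\dot z^i(t)=\dot u^i(t)-\xi^i(t)+\beta\dot p(\beta t)^\top z(0)+\beta\int_0^t\dot p(\beta s)^\top(\dot u-\xi)(t-s)\,ds .
$$
Both $\xi$ and $\dot p$ decay exponentially, and $\dot p^\top\mathbf 1=0$. ∎

The next result shows that clipping more in one direction than in the other makes the motion phase drift.

**Lemma 4.2 (Drift under asymmetric clipping).** *Suppose that $\dot z^i-y\to0$, where $y$ is continuous and $T$-periodic, and let*
$$
J=\frac1T\int_0^T\big(y-\operatorname{sat}_{\bar c}(y)\big)\,dt .
$$
*Then every solution of (3) satisfies $\limsup_{t\to\infty}|x^i-z^i|\ge|J|/\theta$.*

*Proof.* Let $d=x^i-z^i$. Since saturation is $1$-Lipschitz,
$$
|\dot d+y-\operatorname{sat}_{\bar c}(y)|\le\theta|d|+2|\dot z^i-y| .
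$$
If $d$ is unbounded there is nothing to prove. Otherwise, average over $[0,nT]$ and let $n\to\infty$. ∎

**Theorem 4.1 (Saturation threshold).** *Let $\mathcal G$ be strongly connected and weight-balanced, let $\alpha,\beta,\mu,\gamma>0$, and set $c^\star=\mu+\gamma\Lambda^i$.*

*(a) If $\bar c>c^\star$, then $x^i-z^i\to0$ for every input in $\mathcal U^i(\mu,\gamma)$, every $\theta>0$ and every initial condition. Hence agent $i$ retains the tracking bound.*

*(b) If $0<\bar c<c^\star$, there are a periodic, continuously differentiable input in $\mathcal U^i(\mu,\gamma)$ and a number $J>0$ such that, for every $\theta>0$ and every initial condition,*
$$
\limsup_{t\to\infty}|x^i-\bar u|\ge\frac J\theta-\frac\gamma{\beta\hat\lambda_2}.
$$
*Hence agent $i$ does not retain the tracking bound.*

*Proof.* For (a), equation (5) gives $\varepsilon>0$ such that eventually $|\dot z^i|\le\bar c-\varepsilon$. From then on, $d=x^i-z^i$ satisfies $\operatorname{sign}(d)\,\dot d\le-\min\{\theta|d|,\varepsilon\}$. Thus $d\to0$.

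For (b), choose $\varepsilon\in(0,1)$ and $S>0$ such that
$$
(1-\varepsilon)\Big(\mu+\gamma\int_0^{\beta S}\|\dot p\|\,dt\Big)-\gamma\int_{\beta S}^\infty\|\dot p\|\,dt>\bar c .
$$
Note that $\dot p(t)=-e^{-tL^\top}L^\top e_i$ never vanishes. Define
$$
w(-s)=(1-\varepsilon)\gamma\,\frac{\dot p(\beta s)}{\|\dot p(\beta s)\|},\qquad s\in[0,S].
$$
Extend $w$ to $[0,S]$ by linear interpolation from $w(0)$ to $-w(-S)$, and then to $\mathbb R$ by $w(t+2S)=-w(t)$. The result is continuous, orthogonal to $\mathbf 1$, and bounded in norm by $\gamma$. With $T=4S$, set
$$
\dot u(t)=w(t)+\big((1-\varepsilon)\mu\cos(2\pi t/T)-w^i(t)\big)\mathbf 1 .
$$
This signal has zero mean, so $u$ is $T$-periodic. Also, $\Pi\dot u=w$ and $|\dot u^i|\le(1-\varepsilon)\mu$. By (5), $\dot z^i-y\to0$, where
$$
y(t)=\dot u^i(t)+\beta\int_0^\infty\dot p(\beta s)^\top w(t-s)\,ds .
$$
By construction $y(0)>\bar c$ and $y(t+T/2)=-y(t)$. In particular, $y$ has a zero, and $y-\operatorname{sat}_{\bar c}(y)$ has zero mean.

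We now break the symmetry. Choose a nonzero, continuous, $T$-periodic function $b$ with zero mean and $|b|\le\min\{\varepsilon\mu,\bar c/2\}$. Require that it be positive only where $y>\bar c$, and negative only where $|y|<\bar c/2$. Adding $b\mathbf 1$ to $\dot u$ keeps the input periodic and in $\mathcal U^i(\mu,\gamma)$, and it replaces $y$ by $y+b$. The quantity $J$ of Lemma 4.2 becomes $\frac1T\int_0^Tb_+\,dt>0$. That lemma and (4) complete the proof. ∎

**Remark 4.1 (Comparison with the condition in [5]).** The proof of [5, Lemma 5.2] moves the bound on $\Pi\dot u$ outside a matrix-valued integral and then evaluates the integral exactly. In effect, this replaces the length of $p$ by the distance between its endpoints, which is less than one. By Theorem 4.1(b), the lemma fails whenever some $\Lambda^i$ exceeds one. □

**Remark 4.2 (Other motion phases).** For the input in (b), $\dot z^i$ eventually exceeds $\bar c$ by a fixed margin on a fixed portion of every period. Thus no motion phase with $|\dot x^i|\le\bar c<c^\star$ achieves $x^i-z^i\to0$.

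A smaller actuator does suffice if one accepts a lag. Suppose $\bar c>\mu+\gamma$ and use $\dot x^i=-\operatorname{sat}_{\bar c}(\theta(x^i-z^i))$. Since $|\dot{\bar u}|\le\mu+\gamma$, the error $|x^i-\bar u|$ decreases whenever it exceeds $|z^i-\bar u|+(\mu+\gamma)/\theta$, at a rate bounded below in terms of the excess. The ultimate error is therefore at most $\gamma/(\beta\hat\lambda_2)+(\mu+\gamma)/\theta$. □

## 5. Control authority over weight-balanced digraphs

Here, we bound $\Lambda^i$ in terms of $N$ alone. If $L$ is symmetric, then $|f^\top Lg|\le\frac12\sqrt{\mathcal D(f)\mathcal D(g)}$. On a digraph this inequality can fail by a factor of order $N$. The following result shows that the loss is governed by the overlap of $f$ and $g$.

**Lemma 5.1 (Overlap controls asymmetry).** *Let $\mathcal G$ be weight-balanced. If $f_jg_j\ne0$ for at most $n$ nodes $j$, then*
$$
|f^\top Lg|\le\mathcal C(f,g)+n\sqrt{\mathcal D(f)\mathcal D(g)}. \tag{6}
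$$

*Proof.* The adjacency matrix is a nonnegative combination of adjacency matrices of simple directed cycles. To see this, subtract the smallest weight along some cycle, which preserves balance, and repeat. The forms $f^\top Lg$, $\mathcal C$ and $\mathcal D$ are linear in the weights. By the Cauchy–Schwarz inequality, it suffices to treat one cycle with unit weights.

Label its nodes consecutively and write $\Delta f_k=f_{k+1}-f_k$, so that $f^\top Lg=-\sum_kf_k\Delta g_k$. If $f_kg_k\ne0$ at every node of the cycle, subtract from $f$ its value at one node. This changes neither the sum nor $\Delta f$.

Now cut the cycle at the nodes where $f_kg_k=0$. Each resulting arc has at most $n+1$ edges. On an arc from $a$ to $b$,
$$
\sum_{a\le k<b}f_k\Delta g_k=
\begin{cases}
\displaystyle\sum_{a\le j<k<b}\Delta f_j\,\Delta g_k,&\text{if }f_a=0,\\[3mm]
\displaystyle-\sum_{a\le j\le k<b}\Delta g_j\,\Delta f_k,&\text{if }g_a=0.
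\end{cases}
$$
The second case uses summation by parts and $f_ag_a=f_bg_b=0$.

The terms with $j=k$ contribute at most the arc's share of $\mathcal C(f,g)$. The other terms have $1\le k-j\le n$. For each value of $k-j$, they contribute at most the product of the Euclidean norms of $\Delta f$ and $\Delta g$ on the arc. Summing over the arcs with the Cauchy–Schwarz inequality gives (6). ∎

The vectors of interest have full support, so we apply (6) to their level sets. The overlap then becomes an inner product.

**Lemma 5.2 (Overlap inequality for probability vectors).** *Let $\mathcal G$ be weight-balanced. For probability vectors $f$ and $g$,*
$$
|f^\top Lg|\le\sqrt{\mathcal D(f)\mathcal D(g)}+9\,(f^\top g)^{1/3}\sqrt{\mathcal D(f^{1/3})\,\mathcal D(g^{1/3})}. \tag{7}
$$

*Proof.* For $a,b>0$, let $F_a=(f^{1/3}-a\mathbf 1)_+$ and $G_b=(g^{1/3}-b\mathbf 1)_+$. Then
$$
f=\int_0^\infty6a\,F_a\,da,\qquad g=\int_0^\infty6b\,G_b\,db .
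$$
Apply (6) to $F_a$ and $G_b$, and integrate against $36ab\,da\,db$.

Across a given edge, the increments of $F_a$ have the same sign for all $a$, and likewise for $G_b$. Hence $\mathcal C(F_a,G_b)$ integrates to $\mathcal C(f,g)$, which is at most the first term of (7).

Next, $\mathcal D(F_a)\le\mathcal D(f^{1/3})$ and $\mathcal D(G_b)\le\mathcal D(g^{1/3})$. The number of nodes at which both $F_a$ and $G_b$ are nonzero integrates to $9\sum_j(f_jg_j)^{2/3}$. Finally, by Hölder's inequality,
$$
\sum_j(f_jg_j)^{2/3}=\sum_j(f_jg_j)^{1/3}f_j^{1/3}g_j^{1/3}\le(f^\top g)^{1/3}. \qquad∎
$$

We need two further facts, which are proved in Appendix A. First, if $y(t)$ is any row or column of $e^{-tL}$, then
$$
\int_0^\infty\mathcal D(y)\,dt\le1,\qquad\int_0^\infty\mathcal D(y^{1/3})\,dt\le3N^{1/3}. \tag{8}
$$
Second, the maximal averages $m_j=\sup_{T>0}\frac1T\int_0^Tp_j\,dt$ satisfy
$$
\sum_jm_j^{2/3}\le3N^{1/3}. \tag{9}
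$$

**Theorem 5.1 (Worst-case length over weight-balanced digraphs).** *For every strongly connected and weight-balanced digraph with $N$ nodes, and every agent $i$,*
$$
\Lambda^i\le128\sqrt N .
$$
*For the directed ring with $N\ge3$ nodes,*
$$
\Lambda^i\ge\frac{\sqrt{2/N}}{\sin(\pi/N)}\ge\frac{\sqrt{2N}}\pi. \tag{10}
$$

*Proof.* Let $q^j(s)=e^{-sL}e_j$, which is a probability vector because $\mathcal G$ is weight-balanced. For $0<s<t$,
$$
p(s)^\top q^j(t-s)=p_j(t),\qquad p(s)^\top Lq^j(t-s)=-\dot p_j(t). \tag{11}
$$
Thus the overlap in (7) is an entry of $p(t)$, whatever the value of $s$. Define
$$
A(t)=\int_{t/3}^{2t/3}\mathcal D(p(s))\,ds,\qquad B(t)=\int_{t/3}^{2t/3}\mathcal D(p(s)^{1/3})\,ds,
$$
and define $A_j$ and $B_j$ in the same way with $q^j$ in place of $p$.

Apply (7) to (11) and integrate over $s\in[t/3,2t/3]$. This interval is invariant under $s\mapsto t-s$, so the Cauchy–Schwarz inequality gives
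$$
t\,|\dot p_j(t)|\le3\sqrt{A(t)A_j(t)}+27\,p_j(t)^{1/3}\sqrt{B(t)B_j(t)} .
$$
Take the Euclidean norm over $j$, integrate against $dt/t$, and use the Cauchy–Schwarz inequality again:
$$
\Lambda^i\le3\Big(\int_0^\infty\!A\,\frac{dt}t\Big)^{1/2}\Big(\sum_j\int_0^\infty\!A_j\frac{dt}t\Big)^{1/2}
+27\Big(\int_0^\infty\!B\,\frac{dt}t\Big)^{1/2}\Big(\sum_j\int_0^\infty\!p_j^{2/3}B_j\frac{dt}t\Big)^{1/2}. \tag{12}
$$

We have $s\in[t/3,2t/3]$ exactly when $t\in[3s/2,3s]$. By Fubini's theorem and (8), the first three quantities in parentheses are at most $\ln2$, $N\ln2$ and $3N^{1/3}\ln2$, respectively.

For the fourth, Hölder's inequality gives
$$
\int_{3s/2}^{3s}p_j(t)^{2/3}\,\frac{dt}t\le(3s\,m_j)^{2/3}(6s^2)^{-1/3}=(3/2)^{1/3}m_j^{2/3}.
$$
Hence, by Fubini's theorem, (8) and (9),
$$
\sum_j\int_0^\infty p_j^{2/3}B_j\,\frac{dt}t
\le(3/2)^{1/3}\sum_jm_j^{2/3}\int_0^\infty\mathcal D\big(q^j(s)^{1/3}\big)\,ds
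\le9\,(3/2)^{1/3}N^{2/3}.
$$
Substituting in (12), we obtain
$$
\Lambda^i\le\Big(3\ln2+27\sqrt{27\,(3/2)^{1/3}\ln2}\,\Big)\sqrt N<128\sqrt N .
$$

For the ring, the Fourier basis diagonalizes $L$, and each coefficient of $e_i$ has modulus $N^{-1/2}$. The two eigenvalues $1-e^{\pm2\pi\iota/N}$ have modulus $2\sin(\pi/N)$ and real part $2\sin^2(\pi/N)$. Keeping only these modes,
$$
\|\dot p(t)\|\ge\sqrt{2/N}\;2\sin(\pi/N)\,e^{-2t\sin^2(\pi/N)} .
$$
Integration gives (10). ∎

**Corollary 5.1 (Sizing the actuator from the number of agents).** *If $\bar c>\mu+128\gamma\sqrt N$, agent $i$ retains the tracking bound on every strongly connected and weight-balanced digraph with $N$ nodes, for all $\alpha,\beta>0$. If $N\ge3$ and $\bar c<\mu+\gamma\sqrt{2N}/\pi$, it does not retain the bound on the directed ring.*

*Proof.* Combine Theorems 4.1 and 5.1. ∎

**Remark 5.1 (Role of the hypotheses).** The ordering argument of [11] gives a simpler bound. The sum $S_k$ of the $k$ largest entries of $p$ is nonincreasing and goes from $1$ to $k/N$. The sorted vector has velocity $\sum_{k<N}\dot S_k(e_k-e_{k+1})$. Hence
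$$
\Lambda^i\le\sqrt2\sum_{k<N}(1-k/N)=(N-1)/\sqrt2 .
$$
For moderate $N$ this is numerically better than Theorem 5.1, whose constant we have not optimized.

This argument does not use time invariance, and without time invariance it is exact. Indeed, start at an end of an undirected path and activate its edges cyclically, one at a time. The entries remain sorted, so the resulting curve has length $(N-1)/\sqrt2$.

Balance is needed as well. On a ring with weights $a_{k,k+1}=\delta^k$ and $i=1$, the curve $p$ passes arbitrarily close to $e_1,\dots,e_N$ in turn as $\delta\to0$. Its length then has order at least $N$. □

## 6. Control authority over undirected graphs

In this section $\mathcal G$ is connected and undirected. We compare $p$ with the flow of the graph grounded at agent $i$.

Let $M$ be the positive definite matrix obtained by deleting row and column $i$ of $L$. We identify its domain with the vectors that vanish at $i$. The vector $b=M\mathbf 1$ has entries $a_{ji}\ge0$. Let $M$ have eigenvalues $\nu_k$ and orthonormal eigenvectors $\phi_k$. Set $\sigma_k=(\mathbf 1^\top\phi_k)^2$, so that $\sum_k\sigma_k=N-1$. Define
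$$
f(t)=e^{-tM}b,\qquad V(t)=1+\int_0^t\mathbf 1^\top f\,ds=1+\sum_k\sigma_k(1-e^{-\nu_kt}),
$$
$$
h(\zeta)=e_i+(\zeta I+M)^{-1}b,\qquad Z(\zeta)=\mathbf 1^\top h(\zeta)=1+\sum_k\frac{\sigma_k\nu_k}{\zeta+\nu_k}.
$$
Since $M$ has nonpositive off-diagonal entries, $f\ge0$. The vector $(\zeta I+L)h$ vanishes at every $j\ne i$, and its entries sum to $\zeta Z$. Therefore, for $\zeta\notin(-\infty,0]$,
$$
\zeta(\zeta I+L)^{-1}e_i=h(\zeta)/Z(\zeta). \tag{13}
$$

**Lemma 6.1 (Comparison with the grounded flow).** *There is an absolute constant $K$ such that*
$$
\int_0^\infty\Big\|\dot p(t)-\frac{f(t)}{V(t)}\Big\|\,dt\le K .
$$

*Proof.* We write $\lesssim$ for inequality up to an absolute constant. For $r>0$, let $\omega(r)=Z(r)^{-1/2}$. This function is increasing, takes values in $(0,1)$, and satisfies $|Z'|/Z^2=2\omega\omega'$.

*Estimates in a sector.* Let $|\arg\zeta|\le2\pi/3$ and $r=|\zeta|>0$. Then $(r+\nu_k)/2\le|\zeta+\nu_k|\le r+\nu_k$. All the terms of $Z(\zeta)$ have arguments between $0$ and $-\arg\zeta$, and so lie in a cone of half-angle at most $\pi/3$. Hence $|Z(\zeta)|\ge Z(r)/2$. Also, $|Z'(\zeta)|\le4|Z'(r)|$. Together with the spectral expansions of $h$ and $h'$, this gives
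$$
\|h(\zeta)\|\le\frac2{\omega(r)},\qquad\|h'(\zeta)\|\le\frac4{r\,\omega(r)},\qquad|(1/Z)'(\zeta)|\le32\,\omega(r)\omega'(r). \tag{14}
$$
Integrating the last bound along the arc from $r$ to $\zeta$, we obtain, for $r\ge1/t$,
$$
\Big|\frac1{Z(\zeta)}-\frac1{Z(1/t)}\Big|\lesssim r\,\omega(r)\omega'(r)+\omega(r)\big(\omega(r)-\omega(1/t)\big). \tag{15}
$$

*Freezing the denominator.* By (13), the Laplace transform of $t\dot p(t)$ is $-(h/Z)'$. That of $tf(t)$ is $-h'$. Both are rational, vanish at infinity, and have only negative real poles.

Let $\Gamma_t$ consist of the rays $\arg\zeta=\pm2\pi/3$, $|\zeta|\ge1/t$, joined by the arc of radius $1/t$ through the positive real axis. Laplace inversion gives
$$
E(t):=t\dot p(t)-\frac{tf(t)}{Z(1/t)}
=-\frac1{2\pi\iota}\int_{\Gamma_t}e^{\zeta t}\Big[h'(\zeta)\Big(\frac1{Z(\zeta)}-\frac1{Z(1/t)}\Big)+h(\zeta)(1/Z)'(\zeta)\Big]d\zeta .
$$
By (14) and (15), the bracket has norm $\lesssim\omega'(r)+(\omega(r)-\omega(1/t))/r$. On the rays, $|e^{\zeta t}|=e^{-rt/2}$. Substituting $r=\rho/t$,
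$$
\|E(t)\|\lesssim\frac1t\,\omega'\Big(\frac1t\Big)+\int_1^\infty e^{-\rho/2}\Big[\frac\rho t\,\omega'\Big(\frac\rho t\Big)+\omega\Big(\frac\rho t\Big)-\omega\Big(\frac1t\Big)\Big]\frac{d\rho}\rho .
$$
For every $\rho\ge1$,
$$
\int_0^\infty\frac\rho t\,\omega'\Big(\frac\rho t\Big)\frac{dt}t\le1,\qquad
\int_0^\infty\Big[\omega\Big(\frac\rho t\Big)-\omega\Big(\frac1t\Big)\Big]\frac{dt}t\le\ln\rho .
$$
Hence $\int_0^\infty\|E(t)\|\,dt/t\lesssim1$.

*Replacing $Z(1/t)$ by $V(t)$.* For $s\ge0$,
$$
0\le\frac1{1+s}-e^{-s}\le\frac{2s}{(1+s)^2},\qquad s^2e^{-2s}\le\frac s{1+s}.
$$
Take $s=\nu_kt$, multiply by $\sigma_k$, and sum. With $r=1/t$, this yields
$$
0\le V(t)-Z(r)\le2r|Z'(r)|,\qquad\|tf(t)\|^2\le Z(r).
$$
Consequently,
$$
\|tf(t)\|\,\Big|\frac1{Z(r)}-\frac1{V(t)}\Big|\le4r\,\omega'(r).
$$
The right-hand side has integral at most $4$ against $dt/t$, which completes the proof. ∎

**Theorem 6.1 (Worst-case length over undirected graphs).** *For every connected undirected graph with $N$ nodes, and every agent $i$,*
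$$
\Lambda^i\le\min\Big\{\ln N+K,\ \frac4e\Big(\ln N+\frac12\Big)\Big\},
$$
*where $K$ is the absolute constant of Lemma 6.1. For every $N\ge2$, there is a weighted path with $\Lambda^1>\ln N$.*

*Proof.* Since $f\ge0$, we have $\|f\|\le\mathbf 1^\top f=\dot V$. As $V$ increases from $1$ to $N$, it follows that $\int_0^\infty\|f\|/V\,dt\le\ln N$. Lemma 6.1 gives the first bound.

For the second bound, differentiate (13) to get $(h/Z)'(r)=L(rI+L)^{-2}e_i$. Since $(1+s)^2e^{-s}\le4/e$ for $s\ge0$, the spectral theorem gives $t\|\dot p(t)\|\le\frac4e\,r\,\|(h/Z)'(r)\|$ at $r=1/t$. For $r>0$ we have $h\ge0$ and $h'\le0$, so $h^\top h'\le0$ and $\|h'\|\le|Z'|$. Moreover, $\|h\|^2\le Z$. Thus
$$
\|(h/Z)'\|\le\frac{|Z'|}Z\sqrt{1+\frac1Z}\le\frac{|Z'|}Z\Big(1+\frac1{2Z}\Big).
$$
Integrate over $r\in(0,\infty)$, on which $Z$ decreases from $N$ to $1$.

For the lower bound, give the edge $\{k,k+1\}$ of a path the weight $\delta^k$, with $0<\delta<1$. Let $L_k$ be the Laplacian of the first $k$ edges, let $t_k=\delta^{-k-1/2}$, and let $\pi_k$ be the uniform probability vector on $\{1,\dots,k\}$. By Duhamel's formula,
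$$
\|e^{-t_kL}-e^{-t_kL_k}\|\le t_k\|L-L_k\|\le4\sqrt\delta .
$$
The nonzero eigenvalues of $L_k$ are at least $\delta^k$ times a positive constant depending only on $N$. Therefore $p(t_k)\to\pi_{k+1}$ as $\delta\to0$. Since $p(0)=\pi_1$,
$$
\liminf_{\delta\to0}\Lambda^1\ge\sum_{k=1}^{N-1}\|\pi_{k+1}-\pi_k\|=\sum_{k=1}^{N-1}\frac1{\sqrt{k(k+1)}}>\sum_{k=1}^{N-1}\int_k^{k+1}\frac{ds}s=\ln N .
$$
The strict inequality is the Cauchy–Schwarz inequality on each interval $[k,k+1]$. ∎

By Theorem 4.1, the worst-case saturation threshold over connected undirected graphs is therefore $\mu+\gamma(\ln N+O(1))$. Together with Corollary 5.1, this solves Problem 2.

## 7. Examples

The following examples are computed in closed form.

### 7.1 Small networks

The saturation experiment in [5, Section 7.3] uses the directed ring with six agents. For this network, (10) gives $\Lambda^i\ge2/\sqrt3>1.15$. For an undirected path with three agents and sufficiently different weights, the proof of Theorem 6.1 gives $\Lambda^1>1.11$. In both networks, some limits $\bar c>\mu+\gamma$ lie below the threshold.

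### 7.2 An explicit input

Consider the directed ring with $N=12$, $\beta=1$, any $\alpha>0$, and the inputs
$$
u^j(t)=2\sin\Big(\frac t2+\frac{\pi j}6\Big)+\frac1{10}\sin t .
$$
Their average is bounded, $|\dot u^j|\le1.1$, and $\|\Pi\dot u\|=\sqrt6$. The common limit $\bar c=3.7$ exceeds $1.1+\sqrt6\approx3.55$, so all the hypotheses of [5, Lemma 5.2] hold.

Direct substitution shows that
$$
z^j(t)=(4+2\sqrt3)\cos\Big(\frac t2+\frac{\pi j}6\Big)+\frac1{10}\sin t
$$
solves $\dot z=\dot u-Lz$. By the proof of Lemma 4.1, every solution of (2) therefore satisfies $\dot z^{12}-y\to0$, where
$$
y(t)=-(2+\sqrt3)\sin\frac t2+\frac1{10}\cos t .
$$
The maximum of $y$ is $1.9+\sqrt3\approx3.63$, and its minimum is $-(2.1+\sqrt3)\approx-3.83$. Thus $y$ is clipped only from below, and $J\ne0$ in Lemma 4.2. The ultimate tracking error of agent $12$ tends to infinity as $\theta\to0$, whereas the bound in (4) does not depend on $\theta$.

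## 8. Conclusions

We have identified the saturation threshold of the algorithm in [5] with the length of a consensus trajectory. On fixed, strongly connected and weight-balanced digraphs, this length is bounded independently of the edge weights. Its worst case has order $\sqrt N$, and it drops to $\ln N+O(1)$ for undirected graphs.

Several questions remain open. We do not know the best constant in Theorem 5.1, or whether the directed ring is asymptotically extremal. We also do not know whether $\sum_{k<N}(k(k+1))^{-1/2}$ is the exact supremum over undirected graphs. It would also be of interest to interpolate between the two cases in terms of the length of the longest cycle in a cycle decomposition.

## Appendix A. Supporting material for the proof of Theorem 5.1

**Proposition A.1 (Dissipation bounds).** *Every row or column $y(t)$ of $e^{-tL}$ satisfies (8).*

*Proof.* The matrix $L^\top$ is the Laplacian of the reversed digraph, which is weight-balanced and has the same form $\mathcal D$. We may thus assume $\dot y=-Ly$. The first bound follows from $\frac d{dt}\|y\|^2=-\mathcal D(y)$ and $\|y(0)\|=1$.

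For the second bound, let $Y=y^{1/3}$, which is positive for $t>0$. Balance gives $\sum_{j,k}a_{jk}(Y_j^2-Y_k^2)=0$. Hence
$$
\frac d{dt}\sum_jY_j^2=\sum_{j,k}a_{jk}\Big[\frac{2(Y_k^3-Y_j^3)}{3Y_j}+Y_j^2-Y_k^2\Big]
=\sum_{j,k}a_{jk}(Y_j-Y_k)^2\,\frac{2Y_k+Y_j}{3Y_j}\ge\frac13\mathcal D(Y).
$$
Since $y$ is a probability vector, $0\le\sum_jY_j^2\le N^{1/3}$. Integration gives the claim. ∎

The next result is a case of Hopf's maximal inequality. The proof follows Garsia's argument [13].

**Proposition A.2 (Maximal averages).** *For every $\eta>0$, at most $1/\eta$ nodes have $m_j>\eta$. Consequently, (9) holds.*

*Proof.* The first claim is trivial for $\eta\le1/N$. For $\eta>1/N$, define
$$
\Phi_j=\max_{T\ge0}\int_0^T(p_j-\eta)\,dt\ge0 .
$$
The maximum is attained because $p_j\to1/N$. Let $W=\{j:\Phi_j>0\}=\{j:m_j>\eta\}$.

Take $j\in W$ and a corresponding maximizer $T>0$, so that $p_j(T)=\eta$. The vector $y=\int_0^T(p-\eta\mathbf 1)\,dt$ satisfies $y\le\Phi$ and $y_j=\Phi_j$. The off-diagonal entries of $L^\top$ are nonpositive, and $L^\top\mathbf 1=0$. Therefore
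$$
(L^\top\Phi)_j\le(L^\top y)_j=(e_i-p(T))_j=(e_i)_j-\eta .
$$
For $j\notin W$ we have $\Phi_j=0$, and hence $(L^\top\Phi)_j\le0$. Summing over all $j$ gives $0\le1-\eta|W|$, which is the first claim.

It follows that the $k$th largest of the numbers $m_j$ is at most $1/k$. Thus $\sum_jm_j^{2/3}\le\sum_{k\le N}k^{-2/3}\le3N^{1/3}$. ∎
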